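# Sharp Error Bounds for Average-Case Robustness via Conditional Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The average-case robustness of a classifier is the probability that its prediction survives Gaussian input noise. Han, Srinivas and Lakkaraju estimate it by linearizing the model, and state error bounds for convex quadratic margins in the limit of infinite dimension. In this work, we prove non-asymptotic bounds for every classifier whose margins and their gradients are square-integrable, including ReLU networks. For $C$ classes, replacing the margins by a Gaussian vector with the same mean and covariance changes the robustness by at most $K\kappa\log^{3/2}C$. Here $K$ is an absolute constant, and $\kappa$ is an averaged operator-norm curvature defined from first derivatives alone. The bound has no factor depending on the input dimension or on the angles between decision boundaries. The best earlier bound that we know for nonlinear functions of Gaussian noise with unrestricted covariance scales as the square root of the curvature. We deduce bounds for the Taylor and MMSE estimators, and show that every term in all three bounds is optimal.

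## 1 Introduction

A useful measure of the vulnerability of a data point is how often random noise changes its predicted label. Han et al. (2024) call the probability of keeping the label *average-case robustness*. For linear models they express it as a multivariate normal CDF (*mvn-cdf*). For other models they apply this formula to a Taylor or a minimum mean-squared error (MMSE) linearization.

Their guarantees concern margins $g_i(x)=x^\top A_ix+u_i^\top x+c_i$ with $A_i\succeq0$, under noise $\mathcal N(0,\sigma^2I/d)$ as $d\to\infty$. The stated Taylor and MMSE bounds are, respectively,
$$
k\sigma^{C-1}\prod_i\frac{\lambda_{\max}(A_i)}{|u_i|}
\qquad\text{and}\qquad
k\sigma^{C-1}\prod_i\frac{\lambda_{\max}(A_i)-\lambda_{\rm mean}(A_i)}{|u_i|}.\tag{1}
$$
These bounds do not cover neural networks, and $k$ diverges as the vectors $u_i$ approach linear dependence. Moreover, the product form cannot hold uniformly: a single flat boundary makes both products zero, however curved the others are (Section 4.1).

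Write $m=C-1$ and $L=\log(em)$. Our contributions are as follows.

1. We prove that the mvn-cdf, evaluated with the true mean and covariance of the margins, has error at most $K\kappa L^{3/2}$ (Proposition 1, our main result). The margins need not be polynomial, convex or twice differentiable, and their covariance may be singular.
2. For the same classifiers, we bound the error of every linearization by $K(\kappa L^{3/2}+\eta L+\delta L^{1/2})$, where $\eta$ and $\delta$ are the relative standard deviation and bias of its residual (Proposition 2). This replaces (1).
3. We prove matching lower bounds (Proposition 3), and bound $\kappa$ for quadratic models, smooth deep networks and one-hidden-layer ReLU networks.

## 2 Related Work

**Robustness to random noise.** Fawzi et al. (2016) and Franceschi et al. (2018) relate the noise level that a nearly flat classifier tolerates to its adversarial radius. Weng et al. (2019) give probabilistic certificates from linear bounds on a network. Propagating Gaussian moments through a network is an established technique (Bibi et al., 2018; Wright et al., 2024), with exact formulas for one hidden ReLU layer (Thompson and McCrory, 2026). Our contribution is the error analysis of moment matching.

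**Nonlinear functions of Gaussian noise.** Chatterjee's (2009) second-order Poincaré inequality shows that a scalar function is nearly Gaussian when its Hessian is small in operator norm. The multivariate version of Nourdin et al. (2009) needs an invertible covariance and depends polynomially on $m$. Koike (2019) obtained logarithmic dependence on $m$.

The closest bounds to ours use $\Delta$, the expected largest entrywise deviation of a Stein kernel from the covariance. Suppose the coordinates have unit variance, gradients of order one, and Hessians of operator norm at most $\lambda$. Then $\Delta=O(\lambda\sqrt L)$, and the errors over orthants compare as follows.

| Result | Covariance | Error, up to a constant |
|---|---|---|
| Chernozhukov et al. (2022) | arbitrary | $\sqrt\Delta\,L$, giving $\sqrt\lambda\,L^{5/4}$ |
| Fang and Koike (2021) | least eigenvalue $\sigma_*^2>0$ | $\sigma_*^{-2}\lambda L^{3/2}\log(1/\lambda)$ |
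| Proposition 1 | arbitrary | $\lambda L^{3/2}$ |

Fang et al. (2023) replace the eigenvalue condition by conditions on the angles between faces. The recent martingale bound of Su and Sun (2026) allows any covariance, but pays at least the square root of the fluctuation of the quadratic variation.

**Sums with singular covariance.** For sums of independent vectors, covariance restrictions were recently removed by Chernozhukov et al. (2026), He and Cheng (2026), and Lopes and Masini (2026), following Gao and Zhang (2026). The first two obtain the sharp rate, and also replace one factor $\sqrt L$ by a Gaussian width, which we do not attempt.

Our estimates on the mvn-cdf are variants of tools in this literature. Logistic smoothing and the curvature of Gaussian face weights appear in Chernozhukov et al. (2026) and in Su and Sun (2026, Section 6). The normal-cone argument follows Nazarov (2003) and Fang et al. (2023).

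A general network has no independent summands to exchange. We instead reveal the noise gradually and track the conditional mean and covariance of the margins, in the spirit of stochastic localization (Eldan, 2013) and martingale embeddings (Eldan et al., 2020). The new step is a bound on the drift of the resulting estimator, measured in the metric of the current conditional covariance.

## 3 Error Bounds for Robustness Estimation

We first fix notation and define the curvature. We then bound the derivatives of the mvn-cdf and use them to analyze three estimators.

### 3.1 Notation and Preliminaries

Let $f:\mathbb R^d\to\mathbb R^C$ predict class $C$ at the input $x$. Its margins are $g_i=f_C-f_i$ for $i\le m$. Put $G(z)=g(x+\sigma z)$, and let $Z,Z'$ be independent $\mathcal N(0,I_d)$ vectors. Inequalities between vectors are coordinatewise.

**Definition 1.** The **average-case robustness** of $f$ at $x$ is $p^{\rm robust}_\sigma=P(G(Z)>0)$.

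We assume throughout that each $G_i$ is weakly differentiable, with
$$
\mathbb E\big[G_i(Z)^2+|\nabla G_i(Z)|^2\big]<\infty,\qquad \varsigma_i^2:=\operatorname{Var}G_i(Z)>0 .
$$
Every nonconstant Lipschitz margin qualifies. Set $F_i=-G_i/\varsigma_i$.

**Definition 2.** The **average curvature** of $f$ at $x$ is
$$
\kappa=\int_0^1\omega(s)\,\frac{ds}{s},\qquad
\omega(s)^2=\mathbb E_Z\max_{i\le m}\Big\|\operatorname{Cov}_{Z'}\!\Big((\nabla F_i)\big(\sqrt{1-s}\,Z+\sqrt s\,Z'\big)\Big)\Big\|_{\rm op}.
$$

Thus $\omega(s)$ measures how much a gradient fluctuates in any single direction when a fraction $s$ of the noise is redrawn. Linear models have $\kappa=0$, and every ReLU network has $\kappa<\infty$ (Appendix A.5). If the margins have square-integrable weak Hessians, Lemma A.3 gives
$$
\kappa\le2\Big(\mathbb E\max_i\|\nabla^2F_i(Z)\|_{\rm op}^2\Big)^{1/2}.\tag{2}
$$

**Notation.** From now on, $K$ and $k$ are positive absolute constants that may change between occurrences. We write $\phi$ for the standard normal CDF, and $\Phi_\Sigma,\varphi_\Sigma$ for the CDF and density of $\mathcal N(0,\Sigma)$. Coordinate subscripts on $\Phi$, and later on $U$, denote partial derivatives. For a matrix $H$, let $\|H\|_\Sigma$ be the nuclear norm (sum of singular values) of $\Sigma^{1/2}H\Sigma^{1/2}$.

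### 3.2 Robustness Estimation via Gaussian Approximation

Individual higher derivatives of the mvn-cdf blow up when two boundaries become parallel. They remain bounded when measured relative to the covariance.

**Lemma 1.** Let $\Sigma\succ0$ be an $m\times m$ matrix with $\Sigma_{ii}\ge\nu^2$ for all $i$, and let $\Phi=\Phi_\Sigma$. At every point,
$$
\sum_i\Phi_i\le\frac{3L^{1/2}}\nu,\qquad
\sum_i|\Sigma^{1/2}\nabla\Phi_i|\le\frac{KL}\nu,\qquad
\sum_i\|\nabla^2\Phi_i\|_\Sigma\le\frac{KL^{3/2}}\nu .
$$

*Proof Idea.* The first bound is Nazarov's inequality. Each $\Phi_i$ is log-concave, so its Hessian is a rank-one matrix minus a positive semidefinite one. This reduces the nuclear norm to a trace, which we bound geometrically. Details are in Appendix A.1.

#### 3.2.1 Estimator 1: The Moment Estimator

**Definition 3.** The **moment estimator** is $p^{\rm mom}_\sigma=\Phi_{\operatorname{Cov}G(Z)}\big(\mathbb EG(Z)\big)$.

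**Proposition 1 (main result).** For all $d\ge1$, $C\ge2$ and $\sigma>0$, the moment estimator satisfies
$$
\big|p^{\rm robust}_\sigma-p^{\rm mom}_\sigma\big|\le K\kappa L^{3/2}.
$$
More generally, if $Y$ is Gaussian with the mean and covariance of $F(Z)$, then
$$
\sup_{b\in\mathbb R^m}\big|P(F(Z)\le b)-P(Y\le b)\big|\le K\kappa L^{3/2}.\tag{3}
$$

*Proof Idea.* Reveal $Z$ along a Brownian path, and at each time recompute a smoothed moment estimator from the conditional mean and covariance. This process starts at the estimate and ends at the smoothed outcome. In Itô's formula, the second derivatives of the mvn-cdf cancel exactly. The coefficients of the third and fourth derivatives are dominated by the conditional covariance, so Lemma 1 applies however degenerate that covariance becomes. Details are in Appendix A.2.

Together, (2) and (3) form a second-order Poincaré inequality with no restriction on the covariance. Applying it to $(F,-F)$ covers all rectangles. Non-Gaussian noise of the form $\Psi(Z)$ is also covered, whenever $G(z)=g(x+\Psi(z))$ meets our standing assumption.

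#### 3.2.2 Estimators 2 and 3: The MMSE and Taylor Estimators

**Definition 4.** An affine map $\ell:\mathbb R^d\to\mathbb R^m$ defines the **linearized estimator** $p^\ell_\sigma=P(\ell(Z)>0)$. Its residual $r=G(Z)-\ell(Z)$ has relative standard deviation and bias
$$
\eta=\max_i\frac{\sqrt{\operatorname{Var}r_i}}{\varsigma_i},\qquad
\delta=\max_i\frac{|\mathbb Er_i|}{\varsigma_i}.
$$

The Taylor estimator of Han et al. takes $\ell_i(z)=G_i(0)+\nabla G_i(0)^\top z$, when this gradient exists. Their MMSE estimator, in the infinite-sample limit used in (1), takes $\ell_i(z)=\mathbb EG_i+(\mathbb E\nabla G_i)^\top z$.

**Proposition 2.** Every linearized estimator satisfies
$$
\big|p^{\rm robust}_\sigma-p^\ell_\sigma\big|\le K\big(\kappa L^{3/2}+\eta L+\delta L^{1/2}\big).
$$
For the MMSE estimator, $\delta=0$ and $\eta^2=\max_i\big(1-|\mathbb E\nabla G_i|^2/\varsigma_i^2\big)$.

We prove this in Appendix A.3. Passing from Taylor to MMSE removes the bias term, and passing to the moment estimator also removes the term for unexplained variance. The general bound applies to the finite-sample MMSE estimator as well, conditionally on its samples.

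## 4 Evaluation of the Bounds

We first show that the bounds are sharp, and then evaluate them on specific models.

### 4.1 Sharpness of the estimation errors

For quadratic margins $g_i(x+y)=c_i+u_i^\top y+y^\top A_iy$ with symmetric $A_i$, direct computation gives $\varsigma_i^2=\sigma^2|u_i|^2+2\sigma^4\|A_i\|_F^2$ and
$$
\kappa=4\sigma^2\max_i\frac{\|A_i\|_{\rm op}}{\varsigma_i},\qquad
\eta=\sqrt2\,\sigma^2\max_i\frac{\|A_i\|_F}{\varsigma_i},\qquad
\delta=\sigma^2\max_i\frac{|\operatorname{tr}A_i|}{\varsigma_i}.\tag{4}
$$
Here $\delta$ is the Taylor bias, and $\eta$ is the same for both linearizations.

**Proposition 3.** Let $m\ge2$ and $\kappa_0,\eta_0,\delta_0\in(0,1]$, with $\kappa_0\le\min(\eta_0,\delta_0)$. Consider all quadratic classifiers, in all dimensions, for which the quantities in (4) are at most $\kappa_0,\eta_0,\delta_0$. Up to absolute constants, the **worst-case errors** are:

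| Estimator | Worst-case error |
|---|---|
| Moment | $\min\{1,\ \kappa_0L^{3/2}\}$ |
| MMSE | $\min\{1,\ \kappa_0L^{3/2}+\eta_0L\}$ |
| Taylor | $\min\{1,\ \kappa_0L^{3/2}+\eta_0L+\delta_0L^{1/2}\}$ |

No estimator that depends only on the mean, covariance and MMSE linearization of the margins improves on the first row.

The constructions are in Appendix A.4.

**Why (1) must change form.** Take $C=3$, $x=0$, noise $Z/\sqrt d$, and
$$
g_1(y)=1/d+y_1+\sqrt d\,y_2^2,\qquad g_2(y)=1+y_3 .
$$
Since $A_2=0$, both expressions in (1) vanish for every $d$. However, $\sqrt d\,g_1(Z/\sqrt d)=d^{-1/2}+Z_1+Z_2^2$. As $d\to\infty$, the Taylor estimate tends to $1/2$, the MMSE estimate to $\phi(1)$, and the true robustness to $\mathbb E\phi(Z_2^2)$. The last number lies strictly between the other two, because $\phi$ is increasing and strictly concave on $[0,\infty)$.

### 4.2 Case Studies

**Quadratic models.** Under the noise $\mathcal N(0,\sigma^2I/d)$ used in (1), Proposition 1 and (4) bound the error of the moment estimator by
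$$
\frac{K\sigma L^{3/2}}{\sqrt d}\max_i\frac{\|A_i\|_{\rm op}}{|u_i|}.
$$
This holds in every dimension and for indefinite $A_i$.

**Smooth deep networks.** Consider a feedforward network whose activation $\psi\in C^2$ has bounded first and second derivatives. Let $h^l$ be the preactivations of hidden layer $l$, and put $a^l=\psi(h^l)$ and $J_l=\partial h^l/\partial x$. The chain rule gives
$$
\nabla^2g_i=\sum_lJ_l^\top\operatorname{diag}\big(\psi''(h^l)\odot\partial g_i/\partial a^l\big)J_l .
$$
By (2), with all derivatives evaluated at $x+\sigma Z$,
$$
\kappa\le2\sigma^2\|\psi''\|_\infty\Big\|\max_i\varsigma_i^{-1}\sum_l\|J_l\|_{\rm op}^2\,\|\partial g_i/\partial a^l\|_\infty\Big\|_{L^2}.
$$
At fixed depth and with bounded Jacobians, the moment estimator is therefore accurate whenever no single neuron has much influence on a standardized margin.

**ReLU networks.** Here the Hessian is not a function, but Definition 2 still applies.

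**Proposition 4.** Suppose $G_i(z)=c_i+u_i^\top z+\sum_{l=1}^na_{il}(w_l^\top z+b_l)_+$ with $|w_l|=1$. Let $W$ have rows $w_l$, and put $a=\max_{i,l}|a_{il}|/\varsigma_i$. Then
$$
\kappa\le a\|W\|_{\rm op}^2(4+2\log n).
$$

We prove this in Appendix A.5. If $\|W\|_{\rm op}=O(1)$ and $a=O(n^{-1/2})$, the moment estimator has error $O(n^{-1/2}L^{3/2}\log n)$.

Linearization can remain inconsistent on these networks. For $G(z)=1+n^{-1/2}\sum_{l\le n}(-1)^l(z_l)_+$ with $n$ even, the variance is $\frac12-\frac1{2\pi}$, while $|\mathbb E\nabla G|^2=\frac14$. The true misclassification probability thus tends to about $4.3\%$, whereas the MMSE estimator reports about $2.3\%$ at every width.

## 5 Conclusion

We have bounded the errors of the Taylor, MMSE and moment estimators for general classifiers, with optimal dependence on the curvature and on the number of classes. The mvn-cdf formula can be accurate for models that are far from linear, provided that it is given the true first two moments of the margins.

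Proposition 1 concerns exact moments, and estimating them from samples adds a separate error. We have not optimized the constants or measured $\kappa$ on trained models. A useful next step would be to bound $\kappa$ in terms of the weights of a deep ReLU network.

## References

- A. Bibi, M. Alfadly, B. Ghanem (2018). Analytic expressions for probabilistic moments of PL-DNN with Gaussian input. *CVPR*.
- S. Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- V. Chernozhukov, D. Chetverikov, K. Kato (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
- V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.
- V. Chernozhukov, D. Chetverikov, K. Kato, Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
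- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- R. Eldan, D. Mikulincer, A. Zhai (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.
- X. Fang, Y. Koike (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.* 31.
- X. Fang, Y. Koike, S.-H. Liu, Y.-K. Zhao (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.
- A. Fawzi, S.-M. Moosavi-Dezfooli, P. Frossard (2016). Robustness of classifiers: from adversarial to random noise. *NeurIPS*.
- J.-Y. Franceschi, A. Fawzi, O. Fawzi (2018). Robustness of classifiers to uniform $\ell_p$ and Gaussian noise. *AISTATS*.
- Z. Gao, W. Zhang (2026). Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.
- T. Han, S. Srinivas, H. Lakkaraju (2024). Characterizing data point vulnerability via average-case robustness. *UAI*. arXiv:2307.13885.
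- He and Cheng (2026). Preprint, Theorem 1.1, as cited in Su and Sun (2026).
- Y. Koike (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Ann. Statist.* 47.
- M. Lopes, R. Masini (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
- F. Nazarov (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*.
- I. Nourdin, G. Peccati, G. Reinert (2009). Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.* 257.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- Z.-Y. Su, X. Sun (2026). Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.
- A. Thompson, M. McCrory (2026). Uncertainty propagation through trained multi-layer perceptrons: exact analytical results. arXiv:2601.16830.
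- L. Weng et al. (2019). PROVEN: verifying robustness of neural networks with a probabilistic approach. *ICML*.
- O. Wright, Y. Nakahira, J. Moura (2024). An analytic solution to covariance propagation in neural networks. arXiv:2403.16163.

## A Appendix: Proofs

Besides Itô calculus and Hermite expansions, we use the following standard facts.

- **Nazarov's inequality** (Nazarov, 2003; Chernozhukov et al., 2017). If $Y$ is Gaussian in $\mathbb R^m$ with all variances at least $\nu^2$, then for all $b$ and $r>0$,
$$P(Y\le b+r\mathbf 1)-P(Y\le b)\le r(\sqrt{2\log m}+2)/\nu\le3r\sqrt L/\nu .$$
- **Prékopa's theorem** (1973). Integrating a log-concave function over some of its variables gives a log-concave function.
- **The Gaussian Poincaré inequality.** $\operatorname{Var}\chi(Z)\le\mathbb E|\nabla\chi(Z)|^2$.
- **The heat identity.** For $\Sigma\succ0$, the derivative of $\varphi_\Sigma$ with respect to $\Sigma$ in a symmetric direction $H$ is $\frac12\langle H,\nabla^2\varphi_\Sigma\rangle$.

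### A.1 Derivatives of the mvn-cdf

Fix $\Sigma\succ0$ and write $Tq=\langle\Sigma,\nabla^2q\rangle$. Note that $|Tq|\le\|\nabla^2q\|_\Sigma$.

**Lemma A.1.** Let $q_1,\dots,q_n$ be log-concave functions bounded by $M$, each a convolution of $\varphi_\Sigma$ with a nonzero positive measure. With $Q=\sum_jq_j$,
$$
\sum_j\frac{|\Sigma^{1/2}\nabla q_j|^2}{q_j}\le2(Q\log n+M),\qquad
\sum_j\|\nabla^2q_j\|_\Sigma\le4(Q\log n+M)-TQ .
$$

*Proof.* Fix a point $y$ and one function $q$. Put $\psi(z)=\log q(y+\Sigma^{1/2}z)$ and $a=\nabla\psi(0)=\Sigma^{1/2}\nabla q/q$. The function $\psi(z)+|z|^2/2$ is the logarithm of an everywhere finite Laplace transform, so it is smooth and convex. Hence
$$\log M\ge\psi(a)\ge\psi(0)+|a|^2/2 .$$
Using $\log u\le u$ with $u=M/(nq)$, we get
$$
q|a|^2\le2q\log(M/q)\le2(q\log n+M/n).
$$
Summing gives the first claim.

Next, $J=-\nabla^2\psi(0)\succeq0$ by log-concavity, and $\Sigma^{1/2}\nabla^2q\,\Sigma^{1/2}=q(aa^\top-J)$. Therefore
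$$\|\nabla^2q\|_\Sigma\le q(|a|^2+\operatorname{tr}J)=2q|a|^2-Tq .$$
Summing gives the second claim. ∎

**Proof of Lemma 1.** The $i$th term of each sum equals $\Sigma_{ii}^{-1/2}$ times the corresponding term for the correlation matrix, at the rescaled point. So assume that $\Sigma_{ii}=\nu=1$. Nazarov's inequality gives $Q:=\sum_i\Phi_i\le3\sqrt L$. Also,
$$
\Phi_i(b)=\int_{\{u\ge0,\ u_i=0\}}\varphi_\Sigma(b-u)\,du.\tag{5}
$$
This function is log-concave by Prékopa's theorem. It is bounded by the $i$th marginal density, and hence by $1$. Lemma A.1 and Cauchy–Schwarz give the second bound. For the third, it suffices by Lemma A.1 to show that $-TQ\le KL^{3/2}$.

Since $\Sigma\nabla\varphi_\Sigma(y)=-y\varphi_\Sigma(y)$, formula (5) yields $\sum_j\Sigma_{ij}\Phi_{ij}=-b_i\Phi_i$. Consequently
$$
T\Phi=-\sum_ib_i\Phi_i,\qquad \sum_j\Phi_{ij}=-b_i\Phi_i+\sum_{j\ne i}(1-\Sigma_{ij})\Phi_{ij}.
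$$
Apply $\sum_j\partial_j$ to the first identity and substitute the second:
$$
-TQ=\sum_i(1-b_i^2)\Phi_i+\sum_{i<j}(b_i+b_j)(1-\Sigma_{ij})\Phi_{ij}.\tag{6}
$$
The first sum is at most $3\sqrt L$.

For the second, write $\Sigma_{ij}=n_i^\top n_j$ with linearly independent unit vectors $n_i\in\mathbb R^m$. Let $\zeta\sim\mathcal N(0,I_m)$ and $\mathcal P=\{z:n_i^\top z\le b_i\text{ for all }i\}$. For $i<j$, define:

- $\theta_{ij}\in(0,\pi)$, the angle between $n_i$ and $n_j$;
- $z_{ij}$, the point of their span with $n_i^\top z_{ij}=b_i$ and $n_j^\top z_{ij}=b_j$;
- $P_{ij}=P(\zeta\in\mathcal P\mid n_i^\top\zeta=b_i,\ n_j^\top\zeta=b_j)$.

Then
$$
\Phi_{ij}=\frac{P_{ij}e^{-|z_{ij}|^2/2}}{2\pi\sin\theta_{ij}},\qquad
|b_i+b_j|=|(n_i+n_j)^\top z_{ij}|\le2|z_{ij}|\cos\frac{\theta_{ij}}2 .
$$
As $(1-\cos\theta)/\sin\theta=\tan(\theta/2)$, the $(i,j)$ term of (6) is at most $|z_{ij}|M_{ij}$, where
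$$M_{ij}=\frac{\theta_{ij}}{2\pi}P_{ij}e^{-|z_{ij}|^2/2}.$$

Put $\rho=3\sqrt L$. The pairs with $|z_{ij}|>\rho$ contribute at most $m^2\rho e^{-\rho^2/2}\le K$.

For each remaining pair, let $\mathcal E_{ij}$ consist of the points $z+\alpha n_i+\alpha'n_j$, where $\alpha,\alpha'\ge0$ and $z\in\mathcal P$ has exactly the constraints $i,j$ active. The nearest point of $\mathcal P$ to such a point is $z$, so the sets $\mathcal E_{ij}$ are disjoint. Each is the orthogonal product of a planar wedge, with apex $z_{ij}$ and angle $\theta_{ij}$, and a set of Gaussian measure $P_{ij}$. Polar coordinates at the apex give
$$
P(\zeta\in\mathcal E_{ij})\ge M_{ij}\int_0^{1/\rho}e^{-\rho r-r^2/2}\,r\,dr\ge\frac{M_{ij}}{2e^2\rho^2}.
$$
These probabilities sum to at most one, so the remaining pairs contribute at most $2e^2\rho^3$. ∎

We also need fourth derivatives. For these we smooth with the multivariate sigmoid, which Han et al. use as a substitute for the mvn-cdf. For $\beta>0$, let
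$$
h(y)=\Big(1+\sum_ie^{\beta y_i}\Big)^{-1},\qquad U(y,\Sigma)=\mathbb E\,h(y+\Sigma^{1/2}\zeta).
$$
Let $E_1,\dots,E_m$ be independent standard exponentials, and let $S_a$ be a sum of $a$ further independent ones. Put $\xi^{(a)}_i=\beta^{-1}\log(E_i/S_a)$. Conditioning on $S_a$ gives the classical representation
$$
P(y\le\xi^{(a)})=\mathbb E\exp\Big(-S_a\sum_ie^{\beta y_i}\Big)=h(y)^a,\qquad a=1,2.\tag{7}
$$

**Lemma A.2.** Under the assumptions of Lemma 1, with derivatives taken in $y$,
$$
\sum_i\|\nabla^2U_i\|_\Sigma\le\frac{KL^{3/2}}\nu,\qquad
\sum_{i,j}\|\nabla^2U_{ij}\|_\Sigma\le\frac{K\beta L^{3/2}}\nu .
$$

*Proof.* By (7), $(h^a*\varphi_\Sigma)(y)=\mathbb E\Phi(\xi^{(a)}-y)$. All derivatives of $\Phi$ are bounded, so we may differentiate under the expectation. Lemma 1 with $a=1$ gives the first claim.

Put $\pi_i=e^{\beta y_i}h$, so that $\partial_ih=-\beta\pi_ih$ and $\sum_i\pi_i=1-h$. Define
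$$
Q^{(a)}=-\sum_i\partial_i(h^a*\varphi_\Sigma)=a\beta\,(h^a-h^{a+1})*\varphi_\Sigma .
$$
For $a=1,2$, Lemma 1 likewise gives $0\le Q^{(a)}\le3\sqrt L/\nu$ and $|TQ^{(a)}|\le KL^{3/2}/\nu$.

Let $q_{ij}=(\beta\pi_i\pi_jh)*\varphi_\Sigma$. The function $\pi_i\pi_jh=e^{\beta(y_i+y_j)}h^3$ is log-concave, and hence so is $q_{ij}$. Since $\pi_j\le1$ and $\Phi_i\le1/\nu$, we have $q_{ij}\le-U_i\le1/\nu$. Moreover,
$$
\sum_{i,j}q_{ij}=\beta\,\big(h(1-h)^2\big)*\varphi_\Sigma=Q^{(1)}-\tfrac12Q^{(2)} .
$$
Lemma A.1 with $n=m^2$ now gives $\sum_{i,j}\|\nabla^2q_{ij}\|_\Sigma\le KL^{3/2}/\nu$. The second claim follows from the identity $U_{ij}=2\beta q_{ij}+\beta\mathbf 1_{i=j}U_i$. ∎

### A.2 The moment estimator

Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^d$, take $Z=B_1$, and write $s=1-t$. The symbols $\mathbb E_t$ and $\operatorname{Cov}_t$ condition on the path up to time $t$. Both $F$ and its derivatives are evaluated at $B_1$. Put
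$$
\Omega_t^2=\max_i\|\operatorname{Cov}_t(\nabla F_i)\|_{\rm op},\qquad\text{so that}\qquad\mathbb E\,\Omega_t^2=\omega(s)^2 .
$$

**Lemma A.3.** We have $\int_0^1\omega(s)^2\,ds/s\le\kappa^2/2$. If the margins have square-integrable weak Hessians, then (2) holds.

*Proof.* If $\chi$ has Hermite components $\chi_n$ and $0<\theta\le1$, then
$$
\mathbb E_Z\operatorname{Var}_{Z'}\chi(\sqrt{1-\theta}\,Z+\sqrt\theta\,Z')=\sum_{n\ge1}\big(1-(1-\theta)^n\big)\|\chi_n\|_2^2\ge\theta\operatorname{Var}\chi(Z).
$$
Apply this conditionally on $B_t$ to the directional derivatives of $F_i$, with $\theta=u/s$ for $0<u\le s$. It gives
$$\mathbb E_t\operatorname{Cov}_{1-u}(\nabla F_i)\succeq(u/s)\operatorname{Cov}_t(\nabla F_i).$$
By Jensen's inequality, $\omega(u)\ge\sqrt{u/s}\,\omega(s)$. Integrating against $du/u$ over $(0,s)$ yields $\omega(s)\le\kappa/2$, which proves the first claim.

For (2), the Poincaré inequality gives $\Omega_t^2\le s\,\mathbb E_t\max_i\|\nabla^2F_i\|_{\rm op}^2$, and $\int_0^1s^{-1/2}ds=2$. ∎

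**Proof of Proposition 1.** It suffices to prove (3), since the first claim follows by letting $b\uparrow0$. If $\kappa=0$, then $\omega(1)\le\kappa/2=0$, so $F$ is affine and the error is zero. If $\kappa>1$, the bound is trivial. Assume $0<\kappa\le1$.

*Step 1: The conditional moments.* Define
$$
\mu_t=\mathbb E_tF,\qquad\Sigma_t=\operatorname{Cov}_t(F),\qquad v_i=\mathbb E_t\nabla F_i,\qquad\gamma_{ij}=\operatorname{Cov}_t(\nabla F_i,F_j)\in\mathbb R^d .
$$
Brownian martingales are continuous, so $(\mu_t,\Sigma_t)$ is continuous on $[0,1]$. It ends at $(F,0)$.

Let $V$ and $\Gamma_i$ be the $d\times m$ matrices with columns $(v_j)_j$ and $(\gamma_{ij})_j$. For a unit vector $e\in\mathbb R^d$ and any $\alpha\in\mathbb R^m$,
$$
e^\top\Gamma_i\alpha=\operatorname{Cov}_t(e^\top\nabla F_i,\ \alpha^\top F),\qquad
e^\top V\alpha=s^{-1}\operatorname{Cov}_t\big(e^\top(B_1-B_t),\ \alpha^\top F\big).
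$$
The second identity is Gaussian integration by parts. Cauchy–Schwarz now gives
$$
\Gamma_i^\top\Gamma_i\preceq\Omega_t^2\,\Sigma_t,\qquad V^\top V\preceq\Sigma_t/s.\tag{8}
$$

Suppose that $\chi$ and its weak gradient are Gaussian-integrable. For $0<t<1$, $\mathbb E_t\chi(B_1)$ is a smooth solution of the backward heat equation evaluated at $(t,B_t)$, with gradient $\mathbb E_t\nabla\chi$. Thus $d\,\mathbb E_t\chi=(\mathbb E_t\nabla\chi)^\top dB_t$. Taking $\chi=F_i$ and $\chi=F_iF_j$ yields
$$
d\mu^i_t=v_i^\top dB_t,\qquad
d\Sigma^{ij}_t=(\gamma_{ij}+\gamma_{ji})^\top dB_t-v_i^\top v_j\,dt.\tag{9}
$$
These equations extend to $[0,1]$. Indeed, $v_i$ is bounded in $L^2$, and $\int_0^1|\gamma_{ij}|^2dt\le\int_0^1\Omega_t^2\Sigma^{jj}_t\,dt<\infty$ almost surely.

*Step 2: The conditional variances rarely collapse.* Let $R^i_t=\Sigma^{ii}_t/s$, so that $R^i_0=1$. Let $\tau$ be the first time $t<1$ at which $\min_iR^i_t\le1/2$, with $\tau=1$ if there is none. We claim that
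$$
P(\tau<1)\le33\kappa L.\tag{10}
$$
Put $I_t=\int_0^t\Omega_u^2\,du/(1-u)$. Lemma A.3 gives $\mathbb EI_1\le\kappa^2/2$. By (9),
$$
dR^i_t=\frac2s\gamma_{ii}^\top dB_t+\frac{R^i_t-|v_i|^2}{s}\,dt .
$$
By (8), the drift is nonnegative and $d[R^i]_t\le4R^i_t\,dI_t$.

For $\lambda\ge1$ and $R\ge0$ we have $Re^{\lambda(1-R)}\le1+e^{\lambda(1-R)}$, as one sees by treating $R\le1$ and $R>1$ separately. Itô's formula therefore shows that
$$
X_t=e^{-2\lambda^2I_t}\sum_i\big(1+e^{\lambda(1-R^i_t)}\big)
$$
is a nonnegative local supermartingale on $[0,1)$, with $X_0=2m$. If $\tau<1$ and $I_1\le1/(8\lambda)$, then $X_\tau\ge e^{\lambda/4}$. The maximal inequality and Markov's inequality give
$$
P(\tau<1)\le2me^{-\lambda/4}+4\lambda\kappa^2 .
$$
Take $\lambda=8L/\kappa$. The first term is at most $e^{-L/\kappa}\le\kappa$, and the second is $32\kappa L$. This proves (10).

*Step 3: The drift of the estimator.* Fix $b\in\mathbb R^m$ and $\varepsilon>0$. Put $\tilde\Sigma_t=\Sigma_t+\varepsilon I_m$, where $I_m$ is the identity matrix, and apply Itô's formula to $U(\mu_t-b,\tilde\Sigma_t)$.

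The quadratic variation of $\mu_t$ contributes $\frac12\sum_{i,j}U_{ij}v_i^\top v_j$ to the drift. By the heat identity, the drift of $\Sigma_t$ contributes the negative of this. The remaining terms are
$$
\tfrac12\sum_{i,j,l}U_{ijl}\,d[\Sigma^{ij},\mu^l]+\tfrac18\sum_{i,j,l,n}U_{ijln}\,d[\Sigma^{ij},\Sigma^{ln}].
$$
By (9) and the symmetry of partial derivatives, they equal $\mathcal D_t\,dt$, where
$$
\mathcal D_t=\sum_i\big\langle\nabla^2U_i,\ \Gamma_i^\top V\big\rangle+\frac12\sum_{i,l}\big\langle\nabla^2U_{il},\ \Gamma_i^\top\Gamma_l\big\rangle .
$$
Duality of the nuclear and operator norms gives
$$
|\langle H,M_1^\top M_2\rangle|\le\|H\|_{\tilde\Sigma_t}\,\|M_1\tilde\Sigma_t^{-1/2}\|_{\rm op}\,\|M_2\tilde\Sigma_t^{-1/2}\|_{\rm op}.
$$
By (8), $\|\Gamma_i\tilde\Sigma_t^{-1/2}\|_{\rm op}\le\Omega_t$ and $\|V\tilde\Sigma_t^{-1/2}\|_{\rm op}\le s^{-1/2}$. For $t<\tau$, Lemma A.2 applies with $\nu^2=s/2$. Hence
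$$
|\mathcal D_t|\le KL^{3/2}\Big(\frac{\Omega_t}{s}+\frac{\beta\,\Omega_t^2}{\sqrt s}\Big).
$$
Since $\mathbb E\Omega_t\le\omega(s)$, Lemma A.3 yields
$$\mathbb E\int_0^\tau|\mathcal D_t|\,dt\le KL^{3/2}(\kappa+\beta\kappa^2).$$

As $0\le U\le1$, localization and dominated convergence give the same bound for $|\mathbb EU(\mu_\tau-b,\tilde\Sigma_\tau)-U(\mu_0-b,\tilde\Sigma_0)|$. The bound does not involve $\varepsilon$, and $U$ is continuous on positive semidefinite matrices, so we may let $\varepsilon\downarrow0$.

Now $U(\mu_0-b,\Sigma_0)=\mathbb Eh(Y-b)$, and on $\{\tau=1\}$ we have $U(\mu_\tau-b,\Sigma_\tau)=h(F-b)$. Choosing $\beta=1/\kappa$ and using (10), we obtain
$$
D':=\sup_b|\mathbb Eh(F-b)-\mathbb Eh(Y-b)|\le K\kappa L^{3/2}.
$$

*Step 4: Removing the smoothing.* Let $H(b)=P(F\le b)-P(Y\le b)$ and $D=\sup_b|H(b)|$. With $\xi=\xi^{(1)}$, formula (7) shows that $|\mathbb EH(b+\xi)|\le D'$ for every $b$.

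Each $\beta\xi_i$ is standard logistic. So for $r=\kappa\log(8m)$, the event $\{\|\xi\|_\infty\le r\}$ has probability $p_0\ge3/4$. On this event, monotonicity and Nazarov's inequality give
$$
H(b+r\mathbf 1+\xi)\ge H(b)-6r\sqrt L,\qquad H(b-r\mathbf 1+\xi)\le H(b)+6r\sqrt L .
$$
Taking expectations, we find $p_0|H(b)|\le D'+6r\sqrt L+(1-p_0)D$. Taking the supremum over $b$ gives
$$D\le2D'+12r\sqrt L\le K\kappa L^{3/2}.\qquad∎$$

### A.3 The linearized estimators

**Proof of Proposition 2.** We may assume $\eta\le1/2$. Let $(Y,Y')$ be jointly Gaussian, with the mean and covariance of $\big(F(Z),(-\ell_i(Z)/\varsigma_i)_i\big)$. All coordinates have positive variance, so $p^{\rm mom}_\sigma=P(Y\le0)$ and $p^\ell_\sigma=P(Y'\le0)$. The difference $D=Y'-Y$ satisfies $|\mathbb ED_i|\le\delta$ and $\operatorname{Var}D_i\le\eta^2$.

For $\theta\in[0,1]$ and $\varepsilon>0$, put $Y^\theta=Y+\theta D+\varepsilon\zeta$, with $\zeta$ an independent standard Gaussian vector. Its covariance $\Sigma_\theta$ is positive definite, with diagonal entries at least $1/4$. Evaluate the derivatives of $\Phi=\Phi_{\Sigma_\theta}$ at $-\mathbb EY^\theta$. The heat identity gives
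$$
\frac d{d\theta}P(Y^\theta\le0)=-\sum_i\Phi_i\,\mathbb ED_i+\sum_i\operatorname{Cov}\big(D_i,\ (\nabla\Phi_i)^\top Y^\theta\big).
$$
By Cauchy–Schwarz and Lemma 1, its absolute value is at most
$$
\delta\sum_i\Phi_i+\eta\sum_i|\Sigma_\theta^{1/2}\nabla\Phi_i|\le K(\delta\sqrt L+\eta L).
$$
Integrate over $\theta$, let $\varepsilon\downarrow0$, and add the bound of Proposition 1.

The MMSE linearization is the orthogonal projection onto Hermite degrees zero and one, which gives the stated values of $\delta$ and $\eta$. ∎

### A.4 Lower bounds

**Proof of Proposition 3.** The upper bounds are Propositions 1 and 2. For the lower bounds, any $G$ with $G(0)>0$ arises from a classifier, by taking $f_C=0$ and $f_i=-g_i$.

Put $\alpha=1-\phi(2)$. For an integer $r\ge1$, define $c_r$ by $1-\phi(c_r)=\alpha/r$. Then $c_r\ge2$, and Gaussian tail bounds give $c_r\ge k\sqrt{\log(er)}$. For $u\ge0$ we have $1-\phi(c_r+u)\le e^{-c_ru}\alpha/r$, and $\phi(c_r)^{r-1}\ge1-\alpha$. Hence
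$$
\phi(c_r+u)^r-\phi(c_r)^r\ge\alpha(1-\alpha)(1-e^{-c_ru})\ge k\min\{1,c_ru\}.\tag{11}
$$
It suffices to attain each of the three terms separately.

*The curvature term.* Let $c=c_m$, $\varepsilon=\kappa_0/4$, and
$$G_i^\pm(z)=c-z_i\pm\varepsilon(z_i^2-1).$$
By (4), both models belong to the class. If $G_i^+(z)\le0$, then $z_i\ge c-\varepsilon>1$. This forces $z_i\ge c$, and then $z_i\ge c+\varepsilon(c^2-1)$. Thus $G^+$ has robustness at least $\phi(c+3\varepsilon c^2/4)^m$.

Its Taylor, MMSE and moment estimates are $\phi(c-\varepsilon)^m$, $\phi(c)^m$ and $\phi(c/\sqrt{1+2\varepsilon^2})^m$. None exceeds $\phi(c)^m$, so by (11) each has error at least $k\min\{1,\kappa_0L^{3/2}\}$.

Also, $z_i\ge c$ implies $G_i^-(z)\le0$, so $G^-$ has robustness at most $\phi(c)^m$. The two models share their mean, covariance and MMSE linearization. Any estimator using only these data errs by at least half the gap on one of them.

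*The variance term.* Let $r=\lfloor\sqrt{m/2}\rfloor$, so that $\log(er)\ge kL$. Using distinct noise coordinates $X_i,Z_{jl},Z'_{jl}$, define
$$
G_{ij\pm}=c-X_i\pm\eta_0S_j,\qquad S_j=n^{-1/2}\sum_{l\le n}Z_{jl}Z'_{jl},\qquad i,j\le r .
$$
Repeat margins to obtain exactly $m$ of them. Here $\delta=0$, $\eta\le\eta_0$ and $\kappa=O(n^{-1/2})$. Both linearized estimators equal $\phi(c)^r$.

As $n\to\infty$, the robustness tends to $\mathbb E\phi(c-\eta_0M)^r$, where $M$ is the largest absolute value of $r$ independent standard normals. The median $M_0$ of $M$ is at least $k\sqrt L$. With $c=c_r+\eta_0M_0$, the limiting error is at least
$$\tfrac12\big(\phi(c)^r-\phi(c_r)^r\big)\ge k\min\{1,\eta_0L\}.$$

*The bias term.* Take $G_i=c_m-X_i+\delta_0n^{-1}\sum_{l\le n}Z_l^2$. Then $\delta\le\delta_0$, while $\kappa,\eta\to0$ as $n\to\infty$. The robustness tends to $\phi(c_m+\delta_0)^m$, and the Taylor estimate is $\phi(c_m)^m$. By (11), the limiting error is at least $k\min\{1,\delta_0\sqrt L\}$. ∎

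### A.5 ReLU networks

We first show that a fixed hyperplane $\{w^\top z+b=0\}$, with $|w|=1$, separates two conditionally independent copies of $B_1$ given $B_t$ with probability at most $\sqrt s$. Their projections on $w$ have the joint law of $X\pm X'$, with independent $X\sim\mathcal N(0,1-s/2)$ and $X'\sim\mathcal N(0,s/2)$. Separation requires $|X+b|\le|X'|$, and
$$
P(|X+b|\le|X'|)\le2\,\mathbb E|X'|/\sqrt\pi\le\sqrt s.\tag{12}
$$

The gradient of any finite ReLU network is bounded, and is constant on the cells of a finite hyperplane arrangement. Bounding the operator norm of a covariance by its trace and applying (12) gives $\omega(s)=O(s^{1/4})$, with a constant depending on the network. Hence $\kappa<\infty$.

**Proof of Proposition 4.** Put $\Lambda=\|W\|_{\rm op}^2$ and $R=WW^\top$. The matrix $R$ has unit diagonal and satisfies $0\preceq R\preceq\Lambda I$. By the Schur product theorem, its entrywise powers satisfy
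$$\Lambda I-R^{\circ j}=(\Lambda I-R)\circ R^{\circ(j-1)}\succeq0,\qquad j\ge1 .$$
The normalized degree-$j$ Hermite polynomials of the variables $w_l^\top Z'$ have covariance $R^{\circ j}$. Expanding degree by degree therefore shows that, for square-integrable $\chi_l$,
$$
\operatorname{Var}\sum_l\chi_l(w_l^\top Z')\le\Lambda\sum_l\operatorname{Var}\chi_l(w_l^\top Z').
$$

Let $V_l=\operatorname{Var}_t\mathbf 1\{w_l^\top B_1+b_l>0\}$. Applying the last inequality conditionally on $B_t$ gives, for every unit vector $e$,
$$
\operatorname{Var}_t(e^\top\nabla F_i)\le\Lambda a^2\sum_l(w_l^\top e)^2V_l\le\Lambda^2a^2\max_lV_l .
$$
We have $V_l\le1$, and $\mathbb EV_l\le\sqrt s$ by (12). Therefore $\omega(s)\le a\Lambda\min\{1,\sqrt n\,s^{1/4}\}$. Splitting the integral for $\kappa$ at $s=n^{-2}$ gives $\kappa\le a\Lambda(4+2\log n)$. ∎
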